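\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{An Elementary Convergence Proof for Tabular Learning\\ of the Whittle Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QWI is a reinforcement learning algorithm with two time-scales, proposed by Robledo, Borkar, Ayesta and Avrachenkov for discounted Restless Multi-Armed Bandit Problems (RMABPs). Their main theorem states that it converges almost surely to the Whittle indices. We give a short, self-contained proof that uses no differential equations, no stability criterion and no convergence theorem for $Q$-learning. The idea is to divide the error of the $Q$-values by its own running maximum. A lemma on real sequences shows that this ratio vanishes, which gives boundedness and tracking at once, and the same lemma then identifies the limit of the index estimates. The only probabilistic input is the convergence of $L^2$-bounded martingales. The proof covers synchronous and on-line updates together, and it also describes the limit points for non-indexable arms.
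\end{abstract}

\section{Introduction}\label{sec_introduction}

Many resource allocation problems are Markov decision processes made of small components that interact only through a shared budget. Restless Multi-Armed Bandit Problems (RMABPs) are the standard model of this kind: $M$ out of $N$ arms are activated at each step, and every arm may change state whether or not it is chosen. Exact optimization is PSPACE-hard \cite{PT}. Whittle \cite{Whittle} proposed to compute an index for each arm separately and to give priority to the largest indices. Under suitable conditions this rule is asymptotically optimal \cite{WW}.

When the dynamics are unknown, the indices have to be learned. Early schemes are due to Duff \cite{Duff} for the Gittins index and to Fu et al.\ \cite{Fu} for the Whittle index. For the time-average criterion, Avrachenkov and Borkar \cite{AB} coupled $Q$-learning with a slower update of the index. Their analysis combines the two time-scale o.d.e.\ method \cite[Chapter~6]{Borkar}, the stability criterion of \cite{LB} and results on asynchronous iterations. Robledo et al.\ \cite{RBAA} studied the discounted counterpart, QWI, and adapted that analysis in their Theorem~3.1. Their argument takes the iterates to be bounded, and the arXiv version announces a proof of this point without giving it. Amiri et al.\ \cite{Amiri} treated synchronous QWI in a latent environment, using the two time-scale theorem, LaSalle's principle and the stability theorem of \cite{BM}.

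General results on two time-scales have also advanced. Chandak et al.\ \cite{Chandak} obtained finite-time bounds when both recursions are contractive, whereas indexability is only a sign condition on the slow drift. Mahadevan et al.\ \cite{Mahadevan} proved stability and convergence under Markovian noise. They bound the fast iterate by the running maximum of the slow one, and pass to rescaled o.d.e.\ limits on each time-scale.

This paper proves the convergence theorem of \cite{RBAA} directly, boundedness included. We observe that the index update is an average of a bounded quantity plus the error of the $Q$-values. All iterates are therefore at most a constant times the largest error seen so far. Once the error is divided by this record value, the noise has bounded variance and the motion of the index is negligible, so the discount factor drives the ratio to zero. The record is then broken only finitely often, and no separate stability argument is needed.

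The ingredients have precedents. Rescaling $Q$-learning by a running bound goes back to Tsitsiklis \cite{Tsitsiklis} and to Jaakkola et al.\ \cite{JJS}, who deduce the convergence of a process from that of a rescaled copy. The closest use of running maxima with two time-scales is \cite{Mahadevan}. Our Lemma~\ref{lem_barrier} is a variant of the classical pathwise argument for scalar stochastic approximation, see Blum \cite{Blum}. Our contribution is to rescale by the record of the tracking error and to combine this with the bound \eqref{eq_facts} below, after which that one lemma handles both time-scales.

\section{Restless Markovian Bandits}\label{sec_restless}

\subsection{Problem formulation and relaxation}

There are $N$ arms, of which $M$ are active at each step, with $1\le M<N$. The goal is to maximize the total reward discounted by $\gamma\in(0,1)$. Whittle's relaxation replaces the constraint by a subsidy $\lambda$ paid to passive arms, and the problem then splits into one problem per arm. We therefore fix one arm, with finite state space $S$, actions $a\in\{0,1\}$ (passive and active), rewards $r(s,a)$ and transition probabilities $p(j|s,a)$. Its Bellman operator is
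\[
 (T_\lambda Q)(s,a)=r(s,a)+(1-a)\lambda+\gamma\sum_j p(j|s,a)\max_{v\in\{0,1\}}Q(j,v).
\]
This is a $\gamma$-contraction in the maximum norm $\|\cdot\|$. Its fixed point $Q^*_\lambda$ is the optimal state-action function under subsidy $\lambda$.

\subsection{Whittle index}\label{sec_index}

The advantage of activating the arm in state $x$ is
\[
 g_x(\lambda)=Q^*_\lambda(x,1)-Q^*_\lambda(x,0).
\]
The arm is \emph{indexable} if each state $x$ passes from active to passive at a single subsidy $\lambda(x)$, its Whittle index. That is, $g_x(\lambda)>0$ for $\lambda<\lambda(x)$ and $g_x(\lambda)<0$ for $\lambda>\lambda(x)$. This is the form of indexability used in the proof in \cite{RBAA}; see also \cite{NM}. We return to the possibility of several roots in Section~\ref{sec_observations}.

For an indexable arm we write $Q^x_W=Q^*_{\lambda(x)}$. This is the state-action function, under subsidy $\lambda(x)$, of the index policy that activates the arm in the states $s$ with $\lambda(s)>\lambda(x)$.

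\section{Learning the Whittle indices}\label{sec_learning}

\subsection{Tabular QWI algorithm}

For each reference state $x$, QWI stores a table $Q^x_n$ and an estimate $\lambda_n(x)$, started from arbitrary fixed values. Let $I_n(s,a)$ be the indicator of $(s_n,a_n)=(s,a)$. After observing the transition $(s_n,a_n,r_n,s_{n+1})$, the algorithm sets
\begin{align}
 Q^x_{n+1}(s,a)&=Q^x_n(s,a)+\alpha(n)I_n(s,a)\Big(r_n+(1-a)\lambda_n(x)\notag\\
 &\hspace{11em}+\gamma\max_v Q^x_n(s_{n+1},v)-Q^x_n(s,a)\Big),\label{eq_Q}\\
 \lambda_{n+1}(x)&=\lambda_n(x)+\beta(n)\big(Q^x_n(x,1)-Q^x_n(x,0)\big).\label{eq_lambda}
\end{align}
Let $\F_n$ be the history of all arms up to and including the actions at time $n$. Given $\F_n$, the state $s_{n+1}$ has law $p(\cdot|s_n,a_n)$, and the reward $r_n$ has mean $r(s_n,a_n)$ and variance at most a constant $\sigma^2$.

In \emph{on-line} mode the actions are $\epsilon$-greedy: the $M$ active arms are drawn uniformly with probability $\epsilon$, and otherwise they are the arms whose current states have the largest estimated indices. In \emph{synchronous} mode $I_n\equiv1$, and each pair $(s,a)$ receives its own sample at every step.

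We use two conditions.
\begin{enumerate}
\item[(C1)] The step sizes are deterministic and non-negative, with $\sum_n\alpha(n)=\sum_n\beta(n)=\infty$, $\sum_n\alpha(n)^2<\infty$ and $\beta(n)=o(\alpha(n))$.
\item[(C2)] There is $\delta>0$ such that, almost surely, for every pair $i=(s,a)$,
\[
 \alpha(n)I_n(i)\ge\delta\alpha(n)+\zeta_n(i)\quad\text{for all $n$, where $\textstyle\sum_n\zeta_n(i)$ is a convergent series.}
\]
\end{enumerate}
Condition (C1) is the step-size hypothesis of \cite[Theorem~3.1]{RBAA}; it implies $\sum_n\beta(n)^2<\infty$. Condition (C2) says that each entry receives a positive share of the updates. Exploration is left implicit in \cite{RBAA}, whose proof works with the synchronous recursion. There (C2) is automatic, with $\delta=1$ and $\zeta_n=0$. For on-line mode, Appendix~\ref{sec_appendix} verifies the following.

\begin{proposition}\label{prop_sampling}
Assume (C1), let $\epsilon>0$, and let the matrix $P(s,j)=\frac12\big(p(j|s,0)+p(j|s,1)\big)$ be irreducible. Then on-line QWI satisfies (C2) in each of these cases:
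\begin{enumerate}
\item[(a)] $P$ is aperiodic;
\item[(b)] $\alpha(n)$ is eventually non-increasing, or $\alpha(n)=O(\alpha(n+1))$.
\end{enumerate}
\end{proposition}

Case (b) includes the choice $\alpha(n)=1/\lceil n/5000\rceil$ made in \cite{RBAA}. Section~\ref{sec_observations} shows that on-line QWI can fail when one of these exploration hypotheses is removed. The last sentence of the next theorem is the main result of \cite{RBAA}.

\begin{theorem}[Convergence of QWI]\label{thm_QWI}
Under (C1) and (C2), the following holds almost surely for every $x\in S$. The iterates \eqref{eq_Q}--\eqref{eq_lambda} are bounded, $Q^x_n-Q^*_{\lambda_n(x)}\to0$, and every limit point of $\lambda_n(x)$ is a root of $g_x$. In particular, if the arm is indexable, then $\lambda_n(x)\to\lambda(x)$ and $Q^x_n\to Q^x_W$.
\end{theorem}

\subsection{Convergence analysis}

\subsubsection{Preliminary Considerations}

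Put $L=1/(1-\gamma)$ and $K=2L\|r\|$. We need two facts about the model: for all $\lambda,\mu\in\mathbb R$,
\begin{equation}\label{eq_facts}
 \|Q^*_\lambda-Q^*_\mu\|\le L|\lambda-\mu|,\qquad |g_x(\lambda)+\lambda|\le K.
\end{equation}
Both follow from the contraction estimate $\|Q-Q^*_\lambda\|\le L\|T_\lambda Q-Q\|$. For the first, take $Q=Q^*_\mu$. For the second, take $Q(s,a)=(1-a)\lambda+\gamma L\max\{\lambda,0\}$, which satisfies $T_\lambda Q-Q=r$ and $Q(x,1)-Q(x,0)=-\lambda$.

We also need to know that a sequence with small steps cannot keep returning to a point near which it is pushed downwards.

\begin{lemma}\label{lem_barrier}
Let $(z_n)$ be a real sequence with $z_{n+1}-z_n\to0$. Let $b_n\ge0$ with $\sum_nb_n=\infty$, and let $\sum_n\xi_n$ converge. Suppose that
\[
 z_{n+1}-z_n\le-b_n+\xi_n
\]
for all large $n$ such that $z_n$ lies in a given neighborhood of $c\in\mathbb R$. Then $c$ is not a limit point of $(z_n)$.
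\end{lemma}

\begin{proof}
Put $y_n=z_n+\sum_{k\ge n}\xi_k$, so that $y_n-z_n\to0$. Take $\eta>0$ small and $J=[c-2\eta,c+2\eta]$. From some time on, $|y_{n+1}-y_n|\le\eta$, and $y_{n+1}\le y_n-b_n$ whenever $y_n\in J$. If $y_n$ visits $J$ after that time, it must leave through the lower end, because $\sum_nb_n=\infty$. It then stays at or below $c-\eta$ forever, since a step from below $J$ ends below $c-\eta$ and a step from inside $J$ does not go up. So $c$ is a limit point of neither $(y_n)$ nor $(z_n)$.
\end{proof}

\subsubsection{Almost Sure Convergence}

\begin{proof}[Proof of Theorem~\ref{thm_QWI}]
Fix $x$ and write $Q_n$, $\lambda_n$, $g$ for $Q^x_n$, $\lambda_n(x)$, $g_x$. Define the tracking error, its record value and their ratio by
\[
 e_n=Q_n-Q^*_{\lambda_n},\qquad R_n=\max\{1,\|e_0\|,\dots,\|e_n\|\},\qquad u_n=e_n/R_n.
\]
These are $\F_n$-measurable, and $\|u_n\|\le1$. All constants in $O(\cdot)$ below are deterministic. Equation \eqref{eq_lambda} reads
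\begin{equation}\label{eq_slow}
 \lambda_{n+1}=\lambda_n+\beta(n)\big(g(\lambda_n)+e_n(x,1)-e_n(x,0)\big).
\end{equation}

\medskip\noindent\emph{Step 1: the record controls the iterates.}
By \eqref{eq_facts} and \eqref{eq_slow},
\[
 |\lambda_{n+1}|\le|1-\beta(n)|\,|\lambda_n|+\beta(n)(K+2)R_n.
\]
Since $R_n$ is non-decreasing and $\beta(n)\le1$ for all but finitely many $n$, induction gives $|\lambda_n|=O(R_n)$. Hence, by \eqref{eq_facts} and \eqref{eq_lambda},
\begin{equation}\label{eq_size}
\begin{aligned}
 \|Q_n\|&\le\|e_n\|+\|Q^*_0\|+L|\lambda_n|=O(R_n),\\
 \|Q^*_{\lambda_{n+1}}-Q^*_{\lambda_n}\|&\le2L\beta(n)\|Q_n\|=O(\beta(n)R_n).
\end{aligned}
\end{equation}
For each pair $i$, split the increment in \eqref{eq_Q} into its conditional mean and a noise term:
\[
 Q_{n+1}(i)-Q_n(i)=\alpha(n)I_n(i)\,(T_{\lambda_n}Q_n-Q_n)(i)+R_n\,w_n(i).
\]
Then $\E[w_n(i)|\F_n]=0$ and $\E[w_n(i)^2|\F_n]\le\alpha(n)^2(\sigma+\|Q_n\|)^2/R_n^2=O(\alpha(n)^2)$. The partial sums of $\sum_nw_n(i)$ thus form an $L^2$-bounded martingale, and they converge almost surely. Fix a sample path on which these series converge and (C2) holds. The rest of the proof is deterministic.

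\medskip\noindent\emph{Step 2: the tracking error vanishes.}
Let $h_n=(T_{\lambda_n}Q_n-Q^*_{\lambda_n})/R_n$, so that $\|h_n\|\le\gamma\|u_n\|$ by contraction. Let $\Delta_n=(e_{n+1}-e_n)/R_n$. By Step 1 and the definition of $R_{n+1}$,
\begin{align}
 \Delta_n(i)&=\alpha(n)I_n(i)\big(h_n(i)-u_n(i)\big)+w_n(i)+O(\beta(n)),\label{eq_Delta}\\
 u_{n+1}&=\frac{u_n+\Delta_n}{\max\{1,\|u_n+\Delta_n\|\}}.\label{eq_u}
\end{align}
In particular, $\|u_{n+1}-u_n\|\le2\|\Delta_n\|\to0$.

Suppose that $\ell=\limsup_n\|u_n\|>0$. There are finitely many pairs, so $\ell$ is a limit point of $z_n=\theta u_n(i)$ for some pair $i$ and some sign $\theta=\pm1$. Put $\kappa=(1-\gamma)\ell/3$, and consider large $n$ with $|z_n-\ell|<\kappa$. Then
\[
 \theta h_n(i)-z_n\le(\gamma\ell+\kappa)-(\ell-\kappa)=-\kappa.
\]
Also $z_n+\theta\Delta_n(i)>0$, so \eqref{eq_u} gives $z_{n+1}\le z_n+\theta\Delta_n(i)$. Using \eqref{eq_Delta}, and then (C2) and $\beta(n)=o(\alpha(n))$, we get
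\begin{align*}
 z_{n+1}-z_n&\le-\kappa\alpha(n)I_n(i)+\theta w_n(i)+O(\beta(n))\\
 &\le-\tfrac12\kappa\delta\,\alpha(n)+\big(\theta w_n(i)-\kappa\zeta_n(i)\big).
\end{align*}
By Lemma~\ref{lem_barrier}, $\ell$ is not a limit point of $(z_n)$, a contradiction. Therefore $u_n\to0$.

For large $n$ we now have $\|e_n\|<R_n$, which forces $R_n=R_{n-1}$. So $R_n$ is eventually constant. It follows that $e_n=R_nu_n\to0$ and, by Step 1, that $\lambda_n$ and $Q_n$ are bounded.

\medskip\noindent\emph{Step 3: the limit points are roots.}
By boundedness, $\lambda_{n+1}-\lambda_n\to0$. Suppose that $g(c)<0$. Since $g$ is continuous and $e_n\to0$, equation \eqref{eq_slow} gives $\lambda_{n+1}-\lambda_n\le-\frac12|g(c)|\beta(n)$ for large $n$ with $\lambda_n$ near $c$. By Lemma~\ref{lem_barrier} with $\xi_n=0$, the point $c$ is not a limit point of $(\lambda_n)$. If $g(c)>0$, the same argument applies to $(-\lambda_n)$ at $-c$. Thus every limit point is a root of $g$.

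For an indexable arm the only root is $\lambda(x)$. The bounded sequence $(\lambda_n)$ therefore converges to it, and $Q_n=Q^*_{\lambda_n}+e_n\to Q^x_W$ by \eqref{eq_facts}.
\end{proof}

\subsubsection{Observations on the Hypotheses}\label{sec_observations}

On-line QWI cannot converge in general without an exploration hypothesis. If $P$ is reducible, then along every trajectory some state is visited only finitely often, and its entries freeze. (For an arm started in a closed irreducible class, the results apply with $S$ replaced by that class.) If the arm alternates deterministically between two states and $\alpha(n)=\beta(n)=0$ for odd $n$, which (C1) allows, then the entries of one state never change. So cases (a) and (b) cannot both be dropped from Proposition~\ref{prop_sampling}. Finally, let $\epsilon=0$ and $M=1$, and take two one-state arms with zero rewards, zero initial tables and initial estimates $1$ and $0$. The iterates never move, although both Whittle indices are $0$.

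Indexability is sometimes taken to mean only that the passive set grows with $\lambda$, which allows $g_x$ to have several roots. Theorem~\ref{thm_QWI} still shows that $\lambda_n(x)$ approaches the set of roots, but no particular root can be named as the limit. For example, take $\gamma=1/2$ and three states $x,y,z$ with deterministic transitions. From $x$, the active action leads to $y$ and the passive action to $z$. The passive action in $y$ and the active action in $z$ leave the state unchanged. These four moves have reward $0$, and the other two lead to $x$ with reward $-1$. The optimal values are non-decreasing and $2$-Lipschitz in $\lambda$, so every $g_s$ is non-increasing and the passive set grows. For $|\mu|\le2/3$, the optimal values of $x,y,z$ under subsidy $\mu$ are $\mu,2\mu,0$, and $g_x(\mu)=0$. For each such $\mu$, the iterates started at $\lambda_0(x)=\mu$ and $Q^x_0=Q^*_\mu$ are constant. The convergence claim therefore has to be read with a unique root, as in Section~\ref{sec_index}.

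\section{Conclusions}

We have proved the almost sure convergence of QWI from the contraction property of the Bellman operator, martingale convergence and one lemma on real sequences. Boundedness is a by-product of the tracking argument, and indexability enters only in the last step, to identify the limit. The additional regularity condition on the step sizes listed in the appendix of \cite{RBAA} is not used. We have not considered the separate local result of \cite{RBAA} on neural networks. It would be interesting to find an equally short proof for the time-average algorithm of \cite{AB}, whose Bellman operator is not a contraction in the maximum norm.

\appendix
\section{Proof of Proposition~\ref{prop_sampling}}\label{sec_appendix}

Fix a pair $i=(s,a)$. Write $I_n=I_n(i)$ and $\pi_{n,l}=\E[I_{n+l}|\F_n]$ for $l\ge1$. Whatever the past and the current states, the $\epsilon$-greedy rule assigns each action to the arm with probability at least $q=\epsilon\min\{M,N-M\}/N>0$. Hence
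\begin{equation}\label{eq_visit}
 \pi_{n,l}\ge q^{\,l}\sum_jp(j|s_n,a_n)\,P^{l-1}(j,s).
\end{equation}
Write $X_n\simeq Y_n$ if $\sum_n(X_n-Y_n)$ converges almost surely. For each fixed $l$,
\begin{equation}\label{eq_shift}
 \alpha(n)I_n\simeq\alpha(n+l)I_{n+l}\simeq\alpha(n+l)\pi_{n,l}.
\end{equation}
The first relation holds by telescoping, since $\alpha(n)\to0$. For the second, split the series according to the residue of $n$ modulo $l$. Each of the $l$ parts is a martingale, and it is bounded in $L^2$ because $\sum_n\alpha(n)^2<\infty$.

In case (a), choose $l$ such that all entries of $P^{l-1}$ are positive. By \eqref{eq_visit}, $\pi_{n,l}\ge\delta$ for a constant $\delta>0$. Then
\[
 \alpha(n)I_n\simeq\alpha(n+l)\pi_{n,l}\ge\delta\alpha(n+l)\simeq\delta\alpha(n),
\]
which is (C2).

In case (b), let $m=|S|$. By irreducibility, all entries of $\sum_{l=1}^mP^{l-1}$ are positive, so \eqref{eq_visit} gives $\frac1m\sum_{l=1}^m\pi_{n,l}\ge\delta'$ for a constant $\delta'>0$. There are also a constant $c>0$ and a summable sequence $\rho_n\ge0$ such that $\alpha(n+l)\ge c\,\alpha(n)-\rho_n$ for $1\le l\le m$. Indeed, for large $n$ we can take $c=1$ and $\rho_n=\alpha(n)-\alpha(n+m)$ in the monotone case, and $c$ small and $\rho_n=0$ in the other case. Averaging \eqref{eq_shift} over $l$ gives
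\[
 \alpha(n)I_n\simeq\frac1m\sum_{l=1}^m\alpha(n+l)\pi_{n,l}\ge c\,\delta'\alpha(n)-\rho_n,
\]
which is (C2) with $\delta=c\,\delta'$. \qed

\end{document}
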